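# The Minimax Cost of Sparse Sampling in Functional Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Index models describe a non-linear dependence of a response on a few projections of a functional predictor. When each of $n$ curves is observed with error at $N$ random time points, existing theory requires a linear link, or a predictor that is Gaussian or satisfies a linearity condition. We determine the minimax rate for the index functions without these restrictions, for every $n$ and $N$ and with no logarithmic gap. The risk is the sum of the rate for functional linear regression and a new term, $\{N\min(N,\log n)\}^{-(r+s)}$. Here $s$ is the smoothness of the link and $r$ is the smoothness of the regression of the predictor on the indices. There are three consequences. First, no fixed number of time points identifies the index space. Second, index functions in a finite basis can be estimated at the root-$n$ rate if and only if $N\gtrsim n^{1/(r+s)}/\log n$. Finally, infinite-dimensional index functions have a sparse-to-dense transition with no counterpart in the linear model. The rate is attained by a procedure that we call *Debiased Index Model Estimation* (DIME).

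*Some key words:* Index Model; Sparsely Sampled Functional Data; Errors-in-Variables; Linearity Condition; Minimax Rate; Phase Transition

## 1 Introduction

Regression on a random curve $X(t)$ is a basic problem of *Functional Data Analysis*. A standard way to allow for non-linearity is the index model

$$E(Y|X)=m(P),\qquad P=\Big(\int\beta_1(t)X(t)dt,\dots,\int\beta_d(t)X(t)dt\Big)^T,\tag{1}$$

in which the link $m$ and the index functions $\beta_k$ are unknown. See James and Silverman (2005) and Chen *et al.* (2011) for densely observed curves. In longitudinal studies, however, each of the $n$ curves is seen only through $N$ noisy values, and $P$ cannot be computed.

Two versions of this problem are understood. In the first the link is linear. Yan and Yao (2026a) showed that the minimax prediction risk is then of order

$$n^{-\frac{a+2b}{a+2b+1}}+(nN)^{-\frac{a+2b}{2a+2b+1}},\tag{2}$$

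where the covariance eigenvalues decay as $j^{-a}$ and the slope has smoothness $b$. Yan and Yao (2026b) attained this rate with principal components, and asked whether analogous results hold for single-index and other non-linear regressions.

In the second version the link is unknown but the law of $X$ is restricted. Radchenko, Qiao and James (2015) showed that, for a Gaussian predictor with normal errors, replacing $X$ by its conditional expectation preserves the index functions. Working in a finite basis, they obtained polynomial rates for their SIMFE estimator with $N$ bounded, and the root-$n$ rate for one index. Li and Yin (2007) proved a related invariance for vector predictors. The inverse regression methods of Jiang *et al.* (2014) and Yao *et al.* (2015) rely instead on the linearity condition of Li (1991), which requires the *design regression* $E(X|P)$ to be linear.

In this article we find the cost of sparse sampling when neither the link nor the design regression is known to be linear. If they have smoothness $s$ and $r$, the minimax risk for the indices is of order

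$$\mathcal R=\rho+\{N\min(N,\log n)\}^{-(r+s)},\tag{3}$$

where $\rho$ equals (2) for infinite-dimensional index functions and $\rho=1/n$ in a finite basis. The second term does not vanish when $N$ is bounded. Hence some restriction such as the Gaussian model behind SIMFE is necessary in very sparse designs, and (3) says how many measurements make it unnecessary.

Several of our tools have antecedents. Slow rates caused by normal measurement error go back to Fan and Truong (1993); see Taupin (2001) for parametric links. The scale $\min\{N,(N\log n)^{1/2}\}$ appears in the estimation of binomial mixtures (Tian *et al.*, 2017; Vinayak *et al.*, 2019). Our estimator uses Taylor series bias correction (Jiao and Han, 2020; Koltchinskii and Li, 2023), here of an order that grows with $N$. It also uses a doubly robust score of the type studied by Ma and Zhu (2012), and the double sample splitting of Newey and Robins (2018). Lower bounds that perturb two nuisance functions together are used by Robins *et al.* (2009). To our knowledge the rate (3), and the failure of identification behind it, are new.

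Section 2 describes the model, its identification and the DIME procedure. Section 3 gives the matching upper and lower bounds. The assumptions and proofs are collected in the appendices.

## 2 DIME

We set up the model in Section 2.1 and discuss identification in Section 2.2. The fitting method is developed in Section 2.3, and its tuning parameters are given in Section 2.4.

### 2.1 The Model

We observe $n$ independent copies of $(Y,T_1,W_1,\dots,T_N,W_N)$, where (1) holds and

$$W_k=X(T_k)+e_k .$$

The times $T_k$ are uniform on $[0,1]$ and the errors have conditional mean zero. The laws of $X$ and of the errors are unknown.

Let $\phi_1=1$ and $\phi_j(t)=\sqrt2\cos\{(j-1)\pi t\}$ for $j\ge2$, and write $\xi_j=\int X\phi_j$. Only the span of the index functions can be identified, so we normalize their first $d$ coefficients:

$$\beta_\theta=(\phi_1,\dots,\phi_d)^T+\sum_{d<j\le q}\theta_j\phi_j,\qquad \theta\in\Theta=\Big\{(\theta_j):\theta_j\in\mathbb R^d,\ \sum_j j^{2b}|\theta_j|^2\le R^2\Big\}.$$

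Here $q>d$ is a fixed integer or $q=\infty$. Distinct values of $\theta$ give distinct spans. We write $P_\theta=\int\beta_\theta X$ and denote the true value by $\theta^*$.

For a sequence $v=(v_j)_{d<j\le q}$ of scalars or vectors, let

$$\xi_v=\sum_jv_j\xi_j,\qquad \|v\|^2=\sum_j j^{-a}|v_j|^2 .$$

Under our assumptions $\|\theta-\theta^*\|^2\asymp E|P_\theta-P_{\theta^*}|^2$, so this norm measures the error in the indices.

Let $\mathcal P$ be the class of models satisfying assumptions A1–A5 of Appendix A with a constant $L$. These require bounded curves, sub-Gaussian errors, a link in $C^s$, a design regression in $C^r$, and a problem that is well posed when the curves are fully observed. Throughout, $n\ge3$ and

$$a>2,\quad b>1/2,\quad r>0,\quad s\ge2,\quad s>d/2,\quad r+s>2d.\tag{4}$$

For a single index this allows any $s\ge2$ and $r>0$. Constants, including those implied by $\lesssim$ and $\asymp$, never depend on $n$, $N$ or the member of $\mathcal P$.

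### 2.2 Identification

The Gaussian model allows the law of a whole curve to be inferred from pairs of its values. Without such a model no fixed number of values is enough.

**Theorem 1** *There is an $L_0$ such that the following holds for all $L\ge L_0$ and $N\ge1$. There exist two laws of $(Y,X)$ satisfying A1 and A3–A5, with the same link and different index spaces, under which $(Y,X(t_1),\dots,X(t_N))$ has the same distribution for every choice of $t_1,\dots,t_N$.*

The proof is in Appendix D. The result does not involve measurement error or the choice of design. It suggests that $N$ points can resolve functions of the indices only up to some frequency $K$, and that an estimator should be insensitive to everything above that frequency.

### 2.3 The DIME Fitting Method

Since $b>1/2$, the functions $\beta_\theta$ are uniformly bounded, and so $|P_\theta|\le Q$ for a constant $Q\ge2$. Let $\mathcal Q=[-2Q,2Q]^d$ and $\mathcal B=\{u:|u|\le2\}$. Functions on $\mathcal Q$ are extended periodically.

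Let $\mathcal T_\omega$ be the space of real trigonometric polynomials on $\mathcal Q$ whose frequency vectors have length at most $\omega$. Let $S_\omega$ denote convolution with $\omega^d\Phi(\omega\,\cdot)$, where the Fourier transform of $\Phi$ is smooth, even, equal to one on the ball of radius $1/2$, and zero outside the unit ball.

#### 2.3.1 Estimating $F(P_\theta)$

Fix $\theta$ and one subject, and set $\nu=\lfloor N/3\rfloor$. Each vector $V_k=\beta_\theta(T_k)W_k$ is conditionally unbiased for $P_\theta$. Let $\bar V$ be the average of $V_1,\dots,V_\nu$. For a trigonometric polynomial $F$ define

$$F^\sharp=\sum_{l=0}^{\nu}\frac{U_l}{l!},\qquad U_l=\binom{\nu}{l}^{-1}\sum_{\nu<k_1<\dots<k_l\le2\nu}D^lF(\bar V)[V_{k_1}-\bar V,\dots,V_{k_l}-\bar V].\tag{5}$$

This is an unbiased estimate of the Taylor polynomial of $F$ about $\bar V$, evaluated at $P_\theta$. The map $F\mapsto F^\sharp$ is linear, and we apply it entrywise to vectors and matrices. The remaining observations give

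$$\hat\xi_j=\nu^{-1}\sum_{2\nu<k\le3\nu}\phi_j(T_k)W_k .$$

#### 2.3.2 Estimating the Score

Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on the unit ball and supported in the interior of $\mathcal B$. Given a pilot estimate $\tilde m$ of the link, put

$$w=\chi\nabla\tilde m,\qquad \chi_K=S_K\chi,\qquad w_K=S_Kw.$$

Let $\psi$ be the vector of sines and cosines forming an $L^2(\mathcal Q)$-orthonormal basis of $\mathcal T_K$.

We regress $Y\chi_K(P_\theta)$ and $\xi_jw_K(P_\theta)$ on $\psi(P_\theta)$, and estimate the mean product of the residuals. This uses three disjoint batches of $n'$ subjects. We write "ave" for an average over the current batch.

**Step One**

From the first batch compute

$$\hat G=\mathrm{ave}(\psi\psi^T)^\sharp+\int_{\mathcal Q\setminus\mathcal B}\psi\psi^T.$$

Let $\check G$ be the symmetric matrix closest to $\hat G$ in Frobenius norm subject to $\check G\succeq L^{-1}I$, and set

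$$\hat f=\mathrm{ave}\{Y(\chi_K\psi^T)^\sharp\}\,\check G^{-1}\psi .$$

From the second batch recompute $\check G$, and set

$$\hat g_j=\mathrm{ave}\{\hat\xi_j(w_K\psi^T)^\sharp\}\,\check G^{-1}\psi,\qquad d<j\le J .$$

**Step Two**

From the third batch compute

$$\hat\Psi_j(\theta)=\mathrm{ave}\Big\{\hat\xi_jY(\chi_Kw_K)^\sharp-\hat\xi_j(\hat fw_K)^\sharp-Y(\chi_K\hat g_j)^\sharp+(\hat f\hat g_j)^\sharp\Big\}+\int_{\mathcal Q\setminus\mathcal B}\hat f\hat g_j.\tag{6}$$

#### 2.3.3 The DIME Algorithm

Write $[\theta]_J$ for $\theta$ with its coordinates beyond $J$ set to zero.

**Algorithm 1** DIME Algorithm

1. Using $\lfloor n/2\rfloor$ subjects, minimize $\mathrm{ave}\{(F^2)^\sharp-2YF^\sharp\}$ over a fixed finite set $\mathcal N$ of pairs $(\theta,F)$. Call the minimizer $(\tilde\theta,\tilde m)$.
2. Set $\theta^{(0)}=[\tilde\theta]_J$ and $\mathcal C=\{\theta\in\Theta:\theta=[\theta]_J,\ \|\theta-\theta^{(0)}\|\le\epsilon\}$.
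3. For $k=1,\dots,k_0$:
   - (a) Compute $\hat\Psi_j(\theta^{(k-1)})$ from three unused batches of size $n_k$.
   - (b) Let $\theta^{(k)}$ be the projection onto $\mathcal C$, in the norm $\|\cdot\|$, of $(\theta_j^{(k-1)}+j^a\hat\Psi_j/\lambda_+)_{d<j\le J}$.
4. Return $\hat\theta=\theta^{(k_0)}$.

### 2.4 Selection of Tuning Parameters

We take $J=q$ if $q<\infty$, and $J=\lceil\mathcal R^{-1/(a+2b)}\rceil$ otherwise. The remaining choices are

$$K=c_1\mathcal R^{-1/(2r+2s)},\qquad k_0=\lceil C_1\log n\rceil,\qquad n_k=\Big\lfloor\frac{n}{12(k_0-k+1)^2}\Big\rfloor .\tag{7}$$

Note that $3\sum_kn_k<n/2$. The set $\mathcal N$ and the constants $\epsilon,\lambda_+,c_1,C_1$ depend only on the parameters of the class, and are fixed in Appendix B. If $\mathcal R$ exceeds a small fixed constant we simply put $\hat\theta=0$.

## 3 Theoretical Results

We consider the loss $\|\hat\theta-\theta^*\|^2$ and the squared $L^2$ error of the index functions. On $\Theta$, the $L^2$ error is equivalent to the distance $\min_A\|A\beta_{\hat\theta}-\beta_{\theta^*}\|_{L^2}$ used by Radchenko *et al.* (2015). When $q<\infty$ the two losses are also equivalent to each other.

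**Theorem 2** *Suppose that (4) holds. Then, for all $n\ge3$ and $N\ge1$, the DIME estimator satisfies*

$$\sup_{\mathcal P}E\|\hat\theta-\theta^*\|^2\lesssim\mathcal R .$$

*If $q=\infty$, it also satisfies $\sup_{\mathcal P}E\|\beta_{\hat\theta}-\beta_{\theta^*}\|_{L^2}^2\lesssim\mathcal R^{2b/(a+2b)}$.*

The next result shows that neither bound can be improved.

**Theorem 3** *Suppose that (4) holds, fix $\sigma>0$, and let $L$ be sufficiently large. Then, for all $n\ge3$ and $N\ge1$,*

$$\inf_{\hat\theta}\sup_{\mathcal P}E\|\hat\theta-\theta^*\|^2\gtrsim\mathcal R .$$

*If $q=\infty$, then also $\inf_{\hat\beta}\sup_{\mathcal P}E\|\hat\beta-\beta_{\theta^*}\|_{L^2}^2\gtrsim\mathcal R^{2b/(a+2b)}$.*

*Suppose in addition that the errors are known to be i.i.d. $N(0,\sigma^2)$, independent of the other variables, and that $X$ is known to lie in the closed span of $\{\phi_j:j\le q\}$. Then both bounds hold with $\mathcal R$ replaced by*

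$$\rho+\{\max(N,\log n)\log n\}^{-(r+s)},\tag{8}$$

*which equals $\mathcal R$ whenever $N\ge\log n$.*

Comparing the terms of (3) gives the sampling thresholds.

**Corollary 1** *Under the conditions of Theorem 3, let $N=N_n$ and $n\to\infty$.*

*(i) The minimax risk over $\mathcal P$ tends to zero if and only if $N\to\infty$.*

*(ii) For $q<\infty$ it is $O(1/n)$ if and only if $N\gtrsim n^{1/(r+s)}/\log n$.*

*(iii) For $q=\infty$ and the loss $\|\cdot\|^2$, it is $O(n^{-(a+2b)/(a+2b+1)})$ if and only if*

$$N\gtrsim n^{\frac{a}{a+2b+1}}+\frac{1}{\log n}\,n^{\frac{a+2b}{(a+2b+1)(r+s)}} .$$

*Parts (ii) and (iii) also hold when the errors are known to be $N(0,\sigma^2)$.*

Consider first a single index in a finite basis, with $r=s=2$. The root-$n$ rate then requires, and is attained with, about $n^{1/4}/\log n$ points per curve. The threshold is set by the link and the design regression, and does not depend on the smoothness of the curves.

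Next let $N$ be bounded, and retain the finite basis and normal errors of Radchenko *et al.* (2015). Their single-index estimator converges at rate $n^{-1/2}$ when the basis coefficients are Gaussian. When the law of the coefficients is unknown, (8) shows that no estimator converges uniformly faster than $(\log n)^{-(r+s)}$.

The exponent $r+s$ has a simple source. Above the resolvable frequency, an oscillation $K^{-s}\cos(Ku)$ in the link cannot be detected, and neither can an oscillation $K^{-r}\cos(Ku)$ in the design regression. Their product has a non-oscillating part of size $K^{-r-s}$, which can exactly cancel a rotation of the index space.

Some limitations remain. The time points have a known uniform law, the tuning is not adaptive, and A3 compares the covariance with a diagonal operator in a known basis. Also, for $N<\log n$ the rate is exact over $\mathcal P$, where the error law is unknown. We have not determined the exact rate in that range when the errors are known to be normal.

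## A Theoretical Assumptions

We write $C^\tau$ for the usual Hölder spaces, and take $L\ge1$.

A1. Almost surely, $\sup_t|X(t)|\le L$ and $E(Y^2|X)\le L$.

A2. Given $(X,Y)$, the pairs $(T_k,e_k)$ are i.i.d. and $T_k$ is uniform on $[0,1]$. Moreover, $E(e_k|X,Y,T_k)=0$ and $E\{\exp(e_k^2/L^2)|X,Y,T_k\}\le2$.

A3. For each $\theta\in\Theta$, the vector $P_\theta$ has a density that is at most $L$ everywhere and at least $1/L$ on $\mathcal B$. For each finitely supported scalar sequence $v$ with $\|v\|=1$, we have $E\xi_v^4\le L$ and $\mathrm{var}(\xi_v|P_\theta=u)\ge1/L$ for $u\in\mathcal B$.

A4. The link satisfies $\|m\|_{C^s(\mathbb R^d)}\le L$. For $\theta$ and $v$ as in A3, the function $u\mapsto E(\xi_v|P_\theta=u)$ has $C^r(\mathcal B)$ norm at most $L$.

A5. We have $\int_{|u|\le1}\nabla m\nabla m^T\succeq L^{-1}I$ and, for each $\theta\in\Theta$,

$$E\,\mathrm{var}\{m(P_{\theta^*})|P_\theta\}\ge L^{-1}\|\theta-\theta^*\|^2 .$$

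## B Proof of Theorem 2

Because $\Theta$ is bounded, we may assume that $\mathcal R$ is smaller than any given constant. Since $\mathcal R\ge\max\{n^{-1},N^{-2(r+s)}\}$, the numbers $n$, $N$ and $K$ are then large.

Norms $\|\cdot\|_p$ of functions are taken over $\mathcal Q$, and $|\cdot|$ is the Euclidean or Frobenius norm. We use the inequalities of Bernstein, Nikol'skii and Jackson (Nikol'skii, 1975). For $\omega\ge1$, $F\in\mathcal T_\omega$, $p\in\{2,\infty\}$ and periodic $F_0\in C^\tau$, they state that

$$\|D^lF\|_p\le(C\omega)^l\|F\|_p,\quad \|F\|_\infty\le C\omega^{d/2}\|F\|_2,\quad \|F_0-S_\omega F_0\|_\infty\le C_\tau\omega^{-\tau}\|F_0\|_{C^\tau}.\tag{9}$$

When $\theta$ is fixed we write $P=P_\theta$ and $\Delta=\theta^*-\theta$, so that $P_{\theta^*}=P+\xi_\Delta$.

### B.1 The Bias Correction

**Lemma 1** *There are constants $c_0,C>0$ such that, for $\theta\in\Theta$, $1\le\omega\le c_0N$ and $F\in\mathcal T_\omega$,*

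*(i) $|E(F^\sharp|X,Y)-F(P)|\le e^{-N}\|F\|_\infty$;*

*(ii) $E\{(F^\sharp)^2|X,Y\}\le Ce^{C\omega^2/N}\|F\|_\infty^2$;*

*(iii) $E\{(1+Y^2)(F^\sharp)^2\}\le Ce^{C\omega^2/N}\|F\|_2^2$.*

*Proof.* Given $(X,Y)$, the $V_k$ are i.i.d. and uniformly sub-Gaussian with mean $P$. Hence $\zeta=P-\bar V$ satisfies

$$E(|\zeta|^p|X,Y)\le(Cp/\nu)^{p/2},\qquad p\ge1.\tag{10}$$

Given also $\bar V$, the mean of $U_l$ is $D^lF(\bar V)[\zeta,\dots,\zeta]$. By Taylor's theorem, (9) and (10), the bias is at most

$$\|F\|_\infty\frac{(C\omega)^{\nu+1}E(|\zeta|^{\nu+1}|X,Y)}{(\nu+1)!}\le\|F\|_\infty(C'\omega/N)^{\nu+1}.$$

As $\nu+1\ge N/3$, part (i) follows for small $c_0$.

Substituting $V_k-\bar V=\zeta+(V_k-P)$ in (5) gives

$$U_l=\sum_{i=0}^l\binom li\binom\nu i^{-1}\sum_{|S|=i}D^lF(\bar V)\big[\zeta,\dots,\zeta,(V_k-P)_{k\in S}\big],$$

where $S\subset\{\nu+1,\dots,2\nu\}$. Terms with different $S$ are conditionally orthogonal. Also $\binom\nu i\ge(\nu/l)^i$ for $1\le i\le l$. Therefore

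$$E(U_l^2|X,Y,\bar V)\le|D^lF(\bar V)|^2\{|\zeta|+C(l/\nu)^{1/2}\}^{2l}.\tag{11}$$

By (9), (10) and Minkowski's inequality, the conditional $L^2$ norm of $F^\sharp$ is at most $\|F\|_\infty$ times

$$\sum_{l\ge0}\frac{(Cl\omega^2/N)^{l/2}}{l!}\le\sum_{l\ge0}\frac{(eC\omega^2/N)^{l/2}}{\sqrt{l!}}\le\sqrt2\exp(eC\omega^2/N).\tag{12}$$

The last step is the Cauchy–Schwarz inequality with weights $2^{-l}$. This proves (ii).

For (iii), define

$$M_l(x)=\int_{\mathbb R^d}|D^lF(z)|^2\omega^d(1+\omega|x-z|)^{-d-1}dz.$$

Since $D^lF=S_{2\omega}D^lF$,

$$|D^lF(\bar V)|^2\le CM_l(\bar V)\le C(1+\omega|\zeta|)^{d+1}M_l(P).$$

By A1, A3 and (9),

$$E\{(1+Y^2)M_l(P)\}\lesssim\|D^lF\|_2^2\le(C\omega)^{2l}\|F\|_2^2.$$

Insert these bounds in (11) and use (10) to obtain

$$E\{(1+Y^2)U_l^2\}\lesssim(1+\omega/\sqrt N)^{d+1}(Cl\omega^2/N)^l\|F\|_2^2 .$$

Now sum as in (12), absorbing the polynomial factor into the exponential. ∎

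### B.2 The Pilot Estimate

**Lemma 2** *For each $\epsilon>0$ there is a finite set $\mathcal N$ such that, for all sufficiently large $N$, with probability at least $1-C_\epsilon/n$,*

$$\|\tilde\theta-\theta^*\|\le\epsilon\qquad\text{and}\qquad\sup_{\mathcal B}|\nabla\tilde m-\nabla m|\le\epsilon.\tag{13}$$

*Proof.* Fix $\epsilon'>0$. The set $\Theta$ has a finite $\epsilon'$-net in $\|\cdot\|$.

Multiply each admissible link by a fixed cutoff that equals one on $\{|u|\le Q\}$ and is supported inside $\mathcal Q$. Apply $S_\omega$ for a large fixed $\omega$, and take a finite net of the results. This gives finitely many trigonometric polynomials that approximate every admissible link to within $\epsilon'$ on $\{|u|\le Q\}$. Their $C^2$ norms are bounded independently of $\epsilon'$. Let $\mathcal N$ be the product of the two nets.

By Lemma 1, the criterion at $(\theta,F)$ has variance $O(1/n)$ and mean

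$$E\{F(P_\theta)-m(P_{\theta^*})\}^2-Em(P_{\theta^*})^2+O(e^{-N}).$$

For large $N$, Chebyshev's inequality shows that, with probability $1-O(1/n)$, the selected pair satisfies

$$E\{\tilde m(P_{\tilde\theta})-m(P_{\theta^*})\}^2\le C\epsilon'^2.$$

Here the expectation is over a new subject and $C$ is free of $\epsilon'$.

Assumption A5 now gives $\|\tilde\theta-\theta^*\|\le C\epsilon'$. Since $m$ is Lipschitz, A3 gives $\|\tilde m-m\|_{L^2(\mathcal B)}\le C\epsilon'$. Bounded subsets of $C^2(\mathcal B)$ are relatively compact in $C^1(\mathcal B)$, so (13) holds if $\epsilon'$ is small enough. ∎

From now on we condition on a pilot sample for which (13) holds. Because $\mathcal N$ is finite, each derivative of $w$ is bounded by a constant depending on $\epsilon$.

### B.3 The Population Score

Fix $\theta\in\Theta$. Let $\mathbb H=L^2(\Pr)\oplus L^2(\mathcal Q\setminus\mathcal B)$, with inner product $\langle\cdot,\cdot\rangle$. We identify a random variable $Z$ with $(Z,0)$, and for a function $F$ on $\mathcal Q$ we put

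$$\iota F=(F(P),F|_{\mathcal Q\setminus\mathcal B}).$$

If $F$ is supported in $\mathcal B$, then $\iota F=F(P)$. By A3,

$$L^{-1}\|F\|_2^2\le\|\iota F\|_{\mathbb H}^2\le(L+1)\|F\|_2^2.\tag{14}$$

Let $\Pi$ be the orthogonal projection onto $\iota\mathcal T_K$, and let $\Pi^\perp=I-\Pi$. Define $f$, $g_j$ and $\Psi_j$, coordinatewise, by

$$\iota f=\Pi\{Y\chi_K(P)\},\qquad\iota g_j=\Pi\{\xi_jw_K(P)\},\qquad\Psi_j=\big\langle\Pi^\perp\{Y\chi_K(P)\},\Pi^\perp\{\xi_jw_K(P)\}\big\rangle .$$

**Lemma 3** *There are positive constants $\lambda_-,\lambda_+,C_0$, free of $\epsilon$, with the following property. If $\epsilon$ is small and $\|\Delta\|\le3\epsilon$, there is a symmetric bilinear form $H$ with $\lambda_-\|v\|^2\le H(v,v)\le\lambda_+\|v\|^2$ such that, whenever $v=[v]_J$,*

$$\Big|\sum_jv_j^T\Psi_j-H(\Delta,v)\Big|\le\big(C_0\epsilon\|\Delta\|+C_\epsilon K^{-r-s}\big)\|v\| .$$

*Proof.* Put $Z_v=w(P)^T\xi_v$ and $H(v,v')=\langle\Pi^\perp Z_v,\Pi^\perp Z_{v'}\rangle$. By (13), $\|w\|_\infty$ is bounded independently of $\epsilon$, so A3 gives the upper bound on $H$. For the lower bound, A3, A5 and (13) give

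$$H(v,v)\ge E\,\mathrm{var}(Z_v|P)\ge L^{-2}\sum_jj^{-a}\int_{\mathcal B}(w^Tv_j)^2\ge\lambda_-\|v\|^2 .$$

By (9), replacing $\chi_K$ and $w_K$ by $\chi$ and $w$ changes $\sum_jv_j^T\Psi_j$ by at most $C_\epsilon K^{-r-s}\|v\|$. We may then replace $Y$ by $m(P+\xi_\Delta)$, because the difference has conditional mean zero given $X$.

Taylor's theorem, (13) and the fourth moment bound in A3 give

$$m(P+\xi_\Delta)\chi(P)=\iota(m\chi)+Z_\Delta+Z',\qquad\|Z'\|_{\mathbb H}\le C(\epsilon\|\Delta\|+\|\Delta\|^2).$$

The second term contributes $H(\Delta,v)$, and the third at most $C_0\epsilon\|\Delta\|\|v\|$.

For the first term, let $h_v(u)=E(\xi_v|P=u)$. The random component of $\Pi^\perp\iota(m\chi)$ is a function of $P$. Hence

$$\langle\Pi^\perp\iota(m\chi),Z_v\rangle=\big\langle\Pi^\perp\iota(m\chi),\Pi^\perp\iota(w^Th_v)\big\rangle .$$

By A4, (9) and (14), the two factors have norms at most $CK^{-s}$ and $C_\epsilon K^{-r}\|v\|$. ∎

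We now fix $\epsilon$ so small that Lemma 3 applies and $C_0\epsilon\le\lambda_-/4$. This also fixes $\mathcal N$.

### B.4 The Stochastic Error

**Lemma 4** *If $c_1$ is small enough then, for $\theta\in\Theta$ and $n/\log^3n\le n'\le n$,*

$$\sum_{d<j\le J}j^aE|\hat\Psi_j-\Psi_j|^2\lesssim\frac n{n'}\mathcal R+n^{-1/4}\|\Delta\|^2 .$$

*Proof.* We begin with some consequences of (7). Let $\Lambda\ge1$ be the factor $Ce^{C\omega^2/N}$ of Lemma 1 at $\omega=2K$. We have $K^2\le c_1^2N\min(N,\log n)$. Hence, for any $\eta>0$, we can choose $c_1\le\min(1,c_0/2)$ so that $\Lambda\lesssim\min(n^\eta,e^N)$. We also have $K\le\rho^{-1/(2r+2s)}$ and $n^{-1}\le\rho\le2n^{-1/2}$.

Put

$$\tau=\min(r,s-d/2),\quad\omega_0=\min(K,\sqrt N),\quad\alpha^2=K^{2d}(\Lambda/n'+e^{-2N}),\quad\mu_j=1+j^a/N .$$

Because $r+s>2d$, a small choice of $\eta$ gives $K^{4d}\Lambda^2\lesssim n'$ and

$$\Lambda K^d\alpha^2\lesssim1,\qquad\alpha^4\lesssim\frac1{n'}+e^{-2N},\qquad\frac n{n'}\rho\Lambda K^d\lesssim n^{-1/4}.\tag{15}$$

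It also gives

$$\rho\Lambda\omega_0^{-2\tau}\lesssim\mathcal R.\tag{16}$$

Indeed, $\Lambda\omega_0^{-2\tau}$ is bounded if $K\le\sqrt N$ or $N^\tau\ge n^\eta$. In the remaining case $\mathcal R\ge N^{-2(r+s)}\ge n^{-2\eta(r+s)/\tau}$, whereas $\rho\Lambda\lesssim n^{\eta-1/2}$.

Finally, the choice of $J$ gives

$$\sum_{j\le J}\mu_j\le J+J^{a+1}/N\lesssim\min(n\rho,N^C).\tag{17}$$

*The two regressions.* Given $(X,Y)$, the variable $\hat\xi_j$ is independent of every $F^\sharp$, has mean $\xi_j$, and has second moment at most $\xi_j^2+C/N$. Thus $E\{(1+Y^2)\hat\xi_j^2\}\lesssim j^{-a}\mu_j$.

Let $G$ be the Gram matrix of $\iota\psi$. By (14), $G\succeq L^{-1}I$, and so $|\check G-G|\le|\hat G-G|$. By Lemma 1, each of the $O(K^{2d})$ entries of $\hat G$ has mean squared error $O(\Lambda/n'+e^{-2N})$. The same holds for the entries of $\hat y=\mathrm{ave}\{Y(\chi_K\psi)^\sharp\}$, regarded as estimates of $y=E\{Y(\chi_K\psi)(P)\}$.

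The coefficient vector of $\hat f-f$ is

$$\check G^{-1}\{\hat y-y-(\check G-G)G^{-1}y\},$$

and $|G^{-1}y|=\|f\|_2\lesssim1$. The same argument applies to $\hat g_j$, with $\|g_j\|_2\lesssim j^{-a/2}$. Hence

$$E\|\hat f-f\|_2^2\lesssim\alpha^2,\qquad j^aE\|\hat g_j-g_j\|_2^2\lesssim\mu_j\alpha^2.\tag{18}$$

Let $h_j(u)=E(\xi_j|P=u)$. In the definition of $f$ we may replace $Y$ by $m(P+\xi_\Delta)$, which is within $C\|\Delta\|$ of $m(P)$ in $L^2$. In that of $g_j$ we may replace $\xi_j$ by $h_j(P)$. Then A4, (9) and (14) give

$$\|f-m\chi\|_2\lesssim K^{-s}+\|\Delta\|,\qquad\|g_j-h_jw\|_2\lesssim j^{-a/2}K^{-r}.$$

Define $A=\|\hat f-m\chi\|_\infty$ and $B_j=j^{a/2}\|\hat g_j-h_jw\|_2$, which are independent. Using (18), and applying Nikol'skii's inequality to $\hat f-S_K(m\chi)$, we obtain

$$EA^2\lesssim K^{-2\tau}+K^d(\alpha^2+\|\Delta\|^2),\qquad EB_j^2\lesssim K^{-2\tau}+\mu_j\alpha^2.\tag{19}$$

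*The conditional mean.* Condition on the first two batches. By Lemma 1(i), the mean of (6) is

$$\big\langle Y\chi_K(P)-\iota\hat f,\ \xi_jw_K(P)-\iota\hat g_j\big\rangle+O\big\{e^{-N}(1+\|\hat f\|_\infty)(j^{-a/2}+\|\hat g_j\|_\infty)\big\}.$$

By orthogonality, the inner product equals $\Psi_j+\langle\iota(\hat f-f),\iota(\hat g_j-g_j)\rangle$. The independence of the batches, (9) and (18) therefore give

$$j^aE\big|E(\hat\Psi_j|\hat f,\hat g_j)-\Psi_j\big|^2\lesssim\mu_j(\alpha^4+K^{2d}e^{-2N}).\tag{20}$$

*The conditional variance.* For $F\in\mathcal T_{2K}$ and periodic $F_0\in C^\tau$, write

$$F=S_{\omega_0}F_0+(F-S_{\omega_0}F_0)$$

and apply Lemma 1 to each part. Since $\omega_0^2\le N$, the first part incurs only a bounded exponential factor. The right sides of (ii) and (iii) may thus be replaced by

$$C\big\{(1+\Lambda\omega_0^{-2\tau})\|F_0\|_{C^\tau}^2+\Lambda\|F-F_0\|_p^2\big\},$$

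with $p=\infty$ and $p=2$, respectively.

For the first two terms of (6), use $p=\infty$ with $F_0=\chi w$ and $F_0=m\chi w$. For the last two, use $p=2$ with $F_0=\chi h_jw$ and $F_0=m\chi h_jw$. The conditional second moment of one summand, multiplied by $j^a$, is then at most a constant times

$$\mu_j(1+\Lambda\omega_0^{-2\tau}+\Lambda A^2)+\Lambda(1+A^2)B_j^2 .$$

Take expectations using (19) and (15), divide by $n'$, and add (20). This gives

$$j^aE|\hat\Psi_j-\Psi_j|^2\lesssim\mu_j\Big\{\frac{1+\Lambda\omega_0^{-2\tau}+\Lambda K^d\|\Delta\|^2}{n'}+K^{2d}e^{-2N}\Big\}.$$

Sum over $j$ and apply (15)–(17). The last term contributes at most $CN^Ce^{-2N}\lesssim N^{-2(r+s)}\le\mathcal R$. ∎

### B.5 Completion of the Proof

Let $\bar\theta=[\theta^*]_J$. Then $\|\bar\theta-\theta^*\|^2\le R^2\mathcal R\le\epsilon^2$. By (13), $\bar\theta\in\mathcal C$, and every $\theta\in\mathcal C$ satisfies $\|\theta-\theta^*\|\le3\epsilon$.

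Equip the sequences supported on $j\le J$ with the inner product of $\|\cdot\|$. The functional $v\mapsto\sum_jv_j^T\Psi_j$ is represented by $(j^a\Psi_j)_j$. The form $H$ is represented by an operator with spectrum in $[\lambda_-,\lambda_+]$. Projection onto the convex set $\mathcal C$ does not increase the distance to $\bar\theta$.

Each iteration uses new subjects, so Lemmas 3 and 4 apply conditionally on $\theta^{(k-1)}$. For $x_k=(E\|\theta^{(k)}-\bar\theta\|^2)^{1/2}$ they give

$$x_k\le\Big(1-\frac{\lambda_--C_0\epsilon-Cn^{-1/8}}{\lambda_+}\Big)x_{k-1}+C(k_0-k+1)\mathcal R^{1/2}.$$

For large $n$ the first factor is at most $\lambda=1-\lambda_-/(2\lambda_+)$. Choose $C_1$ so that $\lambda^{k_0}\le1/n$. Then

$$x_{k_0}\le\epsilon/n+C\mathcal R^{1/2}\sum_{i\ge1}i\lambda^{i-1}\lesssim\mathcal R^{1/2}.$$

Since $\hat\theta\in\Theta$, failure of (13) adds $O(1/n)$ to the risk. This proves the first bound.

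The second bound follows from Jensen's inequality and Hölder's inequality in the form

$$\sum_j|v_j|^2\le\Big(\sum_jj^{-a}|v_j|^2\Big)^{\frac{2b}{a+2b}}\Big(\sum_jj^{2b}|v_j|^2\Big)^{\frac a{a+2b}},$$

applied to $v=\hat\theta-\theta^*$. ∎

## C Proof of Theorem 3

We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Le Cam's bound.* If two laws of the data are within total variation $1/2$, the maximum squared-error risk is at least $1/16$ of the squared distance between their parameters.
- *Assouad's lemma.* If neighboring laws in a family indexed by $\{\pm1\}^J$ have Kullback–Leibler divergence at most $1/2$, every estimator has expected Hamming error at least $J/4$ at some vertex.

In this appendix $K$ and $J$ are chosen anew.

### C.1 A Family of Models

Fix a smooth, compactly supported density $p_0$ that is positive on $[-R-5,R+5]$. For an integer $M\ge1$, let $p_M$ be the convolution of $p_0$ with $M$ uniform densities on $[-1/M,1/M]$. This classical construction has three useful properties.

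(a) Uniformly in $M$, the density $p_M$ has bounded support, has bounded derivatives of each fixed order, and is bounded away from zero on $[-R-4,R+4]$.

(b) For $k\le M$ we have $\int|p_M^{(k)}|\le M^k$. Indeed, the derivative of each uniform factor is a measure of total variation $M$.

(c) The Fourier transform of $p_M$ contains the factor $\{\sin(\omega/M)/(\omega/M)\}^M$. Hence $\int x^ke^{i\omega x}p_M(x)dx=0$ whenever $k<M$ and $\omega$ is a non-zero multiple of $\pi M$.

Under the *base law*, $\xi_1,\dots,\xi_d$ have density $p_M$, and $\xi_j=j^{-a/2}z_j$ for $d<j\le q$, where the $z_j$ are symmetric random signs. All these variables are independent, and $X=\sum_{j\le q}\xi_j\phi_j$. The paths are uniformly bounded because $a>2$. By the Cauchy–Schwarz inequality, $|\xi_\theta|\le R$ on $\Theta$.

The response will take the values $\pm1$, with link

$$m(u)=c_2\Big\{u_1+\sum_{k=2}^du_k^2+\kappa\cos(Ku_1)\Big\},\qquad0\le\kappa\le c_3K^{-s},\quad K\ge1.\tag{21}$$

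We multiply (21) by a fixed smooth cutoff, equal to one on a ball containing all arguments used below. The constant $c_2$ is chosen so that $|m|\le1/2$.

**Lemma 5** *Suppose that the scores $\xi_j$, $j>d$, are centered functions of a random element $\mathcal Z$. Suppose that $|\xi_\theta|\le R+1$ on $\Theta$, and that $E\xi_v^2\ge1$ and $E\xi_v^4\le10$ for scalar $v$ with $\|v\|=1$. Suppose also that, given $\mathcal Z$, the vector $(\xi_1,\dots,\xi_d)$ has a density with $C^r$ norm at most $C_2$ that is at least $1/C_2$ on the ball of radius $R+3$. If $c_3$ is small and $L$ is large, then A3–A5 hold for the link (21) and any $\theta^*\in\Theta$.*

*Proof.* The conditional density $p(u|\mathcal Z)$ of $P_\theta$ has $C^r$ norm at most $C_2$ and is at least $1/C_2$ on $\mathcal B$. For $u\in\mathcal B$, Bayes' formula gives

$$E\{g(\mathcal Z)|P_\theta=u\}=\frac{E\{g(\mathcal Z)p(u|\mathcal Z)\}}{Ep(u|\mathcal Z)},\qquad\mathrm{var}\{g(\mathcal Z)|P_\theta=u\}\ge C_2^{-2}\,\mathrm{var}\,g(\mathcal Z).$$

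Together with $\kappa K^s\le c_3$, these yield A3 and A4. The first part of A5 follows from $\nabla m=c_2(1-\kappa K\sin Ku_1,2u_2,\dots,2u_d)^T$.

For the second part, let $D=\xi_{\theta^*-\theta}$. It suffices to show that

$$\int_{\mathcal B}\mathrm{var}\{m(u+D)\}du\gtrsim E|D|^2.$$

When $\kappa=0$, the symmetry of $\mathcal B$ shows that the integral is of the order

$$\mathrm{var}\Big(D_1+\sum_{k\ge2}D_k^2\Big)+\sum_{k\ge2}ED_k^2 .$$

Since $D$ is centered and bounded, $ED_1^2\le2\,\mathrm{var}(D_1+\sum_{k\ge2}D_k^2)+C\sum_{k\ge2}ED_k^2$. This proves the claim for $\kappa=0$. The cosine term is Lipschitz with constant $c_2c_3$, so it changes each standard deviation by at most $c_2c_3(E|D|^2)^{1/2}$. The claim therefore persists for small $c_3$. ∎

### C.2 The Term $\rho$

Use the base law with $M=1$, the link (21) with $\kappa=0$, and $N(0,\sigma^2)$ errors. Write $T$ and $W$ for the vectors of times and measurements. Their law does not depend on $\theta$.

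Given $(T,W)$ and all scores other than $\xi_j$, the mean of $z_j$ is $\tanh S$, where

$$S=\sigma^{-2}j^{-a/2}\sum_{k=1}^N\phi_j(T_k)\{j^{-a/2}z_j\phi_j(T_k)+e_k\}.$$

Since $ES^2\lesssim Nj^{-a}+N^2j^{-2a}$, we obtain $E\{E(z_j|T,W)^2\}\lesssim\min(1,Nj^{-a})$.

Let $\mathbf e_1$ be the first coordinate vector. Changing $\theta_j$ from $-h\mathbf e_1$ to $h\mathbf e_1$ changes $E(Y|T,W)$ by $2c_2hj^{-a/2}E(z_j|T,W)$. As $|m|\le1/2$, the divergence between the two samples is at most

$$Cnh^2j^{-a}\min(1,Nj^{-a}).\tag{22}$$

For $q<\infty$, take $j=d+1$ and $h=cn^{-1/2}$, and apply Le Cam's bound.

For $q=\infty$, take $\theta_j=\pm cJ^{-b-1/2}\mathbf e_1$ for $J<j\le2J$, and $\theta_j=0$ otherwise, where

$$J=d+\big\lceil\min\{n^{1/(a+2b+1)},(nN)^{1/(2a+2b+1)}\}\big\rceil .$$

For small $c$ these parameters lie in $\Theta$ and (22) is at most $1/2$. Assouad's lemma gives lower bounds of orders $J^{-a-2b}\asymp\rho$ and $J^{-2b}\asymp\rho^{2b/(a+2b)}$ for the two losses.

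### C.3 The New Term

Let $K$ be a positive multiple of $\pi M$, and put

$$\kappa=c_3K^{-s},\qquad\gamma=K^{-r}/2,\qquad\delta=\kappa\gamma/2 .$$

Take $j_0=d+1$ if $q<\infty$, and $j_0=\lfloor(R/\delta)^{2/(a+2b)}\rfloor$ otherwise. Let $\theta^\pm$ have the single non-zero coordinate $\theta^\pm_{j_0}=\pm\delta j_0^{a/2}\mathbf e_1$. For small $c_3$ we have $j_0>d$ and $\theta^\pm\in\Theta$. Moreover,

$$\|\theta^+-\theta^-\|=2\delta\asymp K^{-r-s},\qquad\|\beta_{\theta^+}-\beta_{\theta^-}\|_{L^2}\asymp\delta^{2b/(a+2b)}\ \text{ if }q=\infty.\tag{23}$$

With $z=z_{j_0}$, the first index under $\theta^\pm$ is $\xi_1\pm\delta z$.

Adjoin an independent symmetric sign $Y$ to the base law. Define two models by the following densities with respect to this law:

$$\ell^\pm=\{1+Ym(P_{\theta^\pm})\}\big[1\mp\gamma z\cos\{K(\xi_1\pm\delta z)\}\big].\tag{24}$$

By (c), the second factor integrates to one over $\xi_1$. Thus (24) is a probability density, the law of $(z_j)$ is unchanged, and $E(Y|X)=m(P_{\theta^\pm})$. The second factor lies in $[1/2,3/2]$ and has bounded $C^r$ norm in $\xi_1$. Hence Lemma 5 applies with $\mathcal Z=(z_j)$, uniformly in $M$ and $K$.

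Expand (24) using $\cos^2x=(1+\cos2x)/2$. The non-oscillating terms involving $z$ add up to $\pm c_2Yz(\delta-\kappa\gamma/2)=0$. Therefore

$$\ell^\pm=1+c_2Y\Big(\xi_1+\sum_{k=2}^d\xi_k^2\Big)+\sum_{l\in\{\pm1,\pm2\}}(A_l^\pm+B_l^\pm\xi_1)e^{ilK\xi_1},\tag{25}$$

where $A_l^\pm$ and $B_l^\pm$ are uniformly bounded functions of $(Y,z,\xi_2,\dots,\xi_d)$. Only the last sum differs between the models.

Let $\pi_x(\mathbf w)$ be the conditional density of $W$ given $\xi_1=x$, the other scores and the times. By (25), the total variation distance between the two laws of one subject's data is at most

$$C\sup\int\Big|\int x^ke^{ilKx}p_M(x)\pi_x(\mathbf w)dx\Big|d\mathbf w.\tag{26}$$

The supremum is over $k\in\{0,1\}$, $l\in\{\pm1,\pm2\}$, the other scores and the times.

*Normal errors.* Because $\phi_1=1$, changing $x$ shifts every $W_k$ by the same amount. Let $\mathrm{He}_j$ be the $j$th Hermite polynomial and $Z$ a standard normal variable. Then

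$$\int|\partial_x^j\pi_x(\mathbf w)|d\mathbf w=(N/\sigma^2)^{j/2}E|\mathrm{He}_j(Z)|\le(Nj/\sigma^2)^{j/2}.$$

Put $B=M+\sqrt{NM}/\sigma$. Leibniz's rule and (b) give

$$\iint|\partial_x^j(p_M\pi_x)|\,dx\,d\mathbf w\le B^j,\qquad j\le M.$$

Since $p_M$ has bounded support and $M\le B$, the corresponding integral for $\partial_x^M(xp_M\pi_x)$ is at most $CB^M$. Integrating by parts $M$ times therefore bounds (26) by $C(B/K)^M$.

Take $K=\pi M\lceil B/M\rceil$ and $M=\lceil\log n\rceil+M_0$, where $M_0$ is a large constant. Then (26) is at most $C\pi^{-M}\le1/(2n)$, so the two samples are within total variation $1/2$. Moreover, $K^2\asymp\max(N,\log n)\log n$. Le Cam's bound, (23) and Section C.2 now prove the bounds with (8). In particular they prove the theorem for $N\ge\log n$.

*Unknown errors.* Let $L_1$ be a fixed upper bound for $|X|$ in these models. Let the $W_k$ be conditionally independent, taking the values $\pm L_1$ with mean $X(T_k)$. Assumption A2 then holds for large $L$.

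With $d\mathbf w$ denoting counting measure, $\pi_x(\mathbf w)$ is a polynomial in $x$ of degree at most $N$. Take $M=N+2$ and $K=\pi M$. By (c), the quantity (26) is zero. Le Cam's bound and (23) give a lower bound of order $N^{-2(r+s)}$, and its power $2b/(a+2b)$ for the $L^2$ loss when $q=\infty$. Together with Section C.2, this covers $N<\log n$. ∎

## D Proof of Theorem 1

Choose smooth functions $\varphi_1,\dots,\varphi_{N+1}$ with disjoint compact supports in $(0,1)$, such that

$$\int\varphi_k=1,\qquad\int\varphi_k\phi_j=0\quad(2\le j\le d+1).$$

They exist because $\phi_1,\dots,\phi_{d+1}$ are linearly independent on every interval. Their cosine coefficients decay faster than any power.

Let $K$ be a positive multiple of $\pi$. Let $Z_1,\dots,Z_{N+1}$ be independent of each other and of the base law with $M=1$. Each $Z_k$ is the sum of two independent uniform variables on $[-\pi/K,\pi/K]$. Its characteristic function has double zeros at the non-zero multiples of $K$, so

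$$Ee^{ilKZ_k}=E(Z_ke^{ilKZ_k})=0,\qquad l=\pm1,\pm2.\tag{27}$$

Add $\sum_kZ_k\varphi_k$ to the base process. This adds $\sum_kZ_k$ to $\xi_1$ and leaves $\xi_2,\dots,\xi_{d+1}$ unchanged. Choose $K$, depending on $N$, so large that the added process is bounded by one. Require also that it changes $\xi_v$ by at most one whenever $\|v\|=1$ or $v\in\Theta$.

Define two models by (24), with $j_0=d+1$, relative to this modified base law. By (c), the law of $\mathcal Z=((z_j),(Z_k))$ is unchanged by (24). Lemma 5 therefore applies, with constants free of $N$. The two models have the same link, and $\theta^+\ne\theta^-$. The expansion (25) remains valid.

Given $t_1,\dots,t_N$, some $\varphi_k$ vanishes at all of these points. Neither $(Y,X(t_1),\dots,X(t_N))$ nor the coefficients $A_l^\pm,B_l^\pm$ then involve $Z_k$. By (27), integrating over $Z_k$ removes the last sum in (25). What remains is the same for the two models. ∎
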